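\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage[nottoc]{tocbibind}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,dsfont}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\1}{\mathds{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\DTC}{\operatorname{DTC}}
\newcommand{\TC}{\operatorname{TC}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}[section]

\title{An Optimal Fuzzy Decomposition into Classes that Tensorize Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

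\maketitle

\begin{abstract}
Decomposition methods deduce functional inequalities from a partition of the state space whose classes are already known to satisfy them. This paper shows that such fuzzy partitions always exist on product spaces and determines how many classes they need in the worst case. Let $\pi$ be any probability measure on a finite product space, with dual total correlation $D$. Let $\theta,\delta\in(0,1)$ and $\gamma>1/(1-\theta)$. We prove that, apart from one class of weight at most $\delta$, the measure $\pi$ splits into at most $c\,e^{\gamma D/\delta}$ classes, each of which tensorizes entropy with constant $\theta$. Here product measures have constant $1$, and $c$ depends only on $\theta,\delta,\gamma$. In particular, the Glauber dynamics of each of these classes has Poincar\'e and modified log-Sobolev constants at least $\theta$. The threshold $1/(1-\theta)$ cannot be lowered. This upgrades the conclusion of Austin's decomposition theorem for dual total correlation from concentration with an additive error to a tight functional inequality. Versions for block dynamics and for arbitrary reversible chains, with other quantities in place of $D$, are also given.
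\end{abstract}

\tableofcontents

\section{Introduction}
A standard way to analyze a Markov chain is to cut its state space into pieces, prove a functional inequality on each piece, and then account for the motion between pieces \cite{lu-yau,jstv,hermon-salez}. Chen \cite{chen} extended this method to fuzzy partitions, in which a state may be shared among several classes. All of these results take a good partition as their input. This paper asks whether one exists, how good its classes can be, and how many classes are needed. On a product space, we show that the classes can be made to satisfy the tensorization inequality for entropy with nearly the constant of a product measure. Once a small part of the mass is set aside, their number is controlled by a single entropy of the measure, with no further dependence on the dimension.

\subsection{Block Dynamics and Tensorization of Entropy}
Let $\Omega=S_1\times\dots\times S_n$ be a product of finite sets and let $\pi$ be a probability measure on $\Omega$, not necessarily of full support. Logarithms are natural. For $f\geq 0$ we write
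\[\Ent_\pi f:=\E_\pi[f\log f]-\E_\pi[f]\log\E_\pi[f].\]
For a block $A\subseteq\{1,\dots,n\}$, let $\pi_Af$ be the conditional expectation of $f$ given the coordinates outside $A$. Fix weights $w_A\geq0$ such that
\begin{equation}\label{weights}
\sum_{A\ni k}w_A=1\qquad\text{for every coordinate }k.
\end{equation}
The \emph{block dynamics} of $\pi$ resamples each block $A$ at rate $w_A$. Its generator is $Q=\sum_Aw_A(\pi_A-\mathrm{Id})$ and its Dirichlet form is $\mathcal{E}(f,g)=\E_\pi[(-Qf)g]$. The main example is the \emph{Glauber dynamics}, in which the blocks are the single coordinates, each with weight $1$. The Poincar\'e constant $\lambda(Q)$ and the modified log-Sobolev constant $\alpha(Q)$ are the best constants in
\[\mathcal{E}(f,f)\geq\lambda\Var_\pi f\qquad\text{and}\qquad\mathcal{E}(f,\log f)\geq\alpha\Ent_\pi f.\]

We work with an inequality that implies both. Define the local entropy
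\[\cL_\pi f:=\sum_Aw_A\,\E_\pi\Big[f\log\frac{f}{\pi_Af}\Big].\]
The \emph{tensorization constant} $\tau(\pi)$ is the supremum of all $\theta$ such that
\begin{equation}\label{AT}
\cL_\pi f\geq\theta\Ent_\pi f\qquad\text{for all }f:\Omega\to[0,\infty).
\end{equation}
Inequality \eqref{AT} is called approximate tensorization in the Glauber case \cite{cmt} and block factorization in general \cite{caputo-parisi}. Jensen's inequality gives $\cL_\pi f\leq\mathcal{E}(f,\log f)$, so $\alpha(Q)\geq\tau(\pi)$. Expanding \eqref{AT} around $f=1$ gives $\lambda(Q)\geq\tau(\pi)$.

Product measures satisfy $\tau(\pi)\geq1$ by Shearer's inequality. Testing \eqref{AT} on functions of one coordinate shows that $\tau(\pi)\leq1$ unless $\pi$ is a point mass, and that in the Glauber case only product measures have $\tau(\pi)\geq 1$.

\subsection{Fuzzy Partitions and Their Cost}
Following \cite{austin-pinsker,chen}, a \emph{fuzzy partition} is a finite family $a=(a_i)_{i\in I}$ of nonnegative functions on the support of $\pi$ with $\sum_ia_i=1$. Class $i$ has weight $\hat\pi(i):=\E_\pi[a_i]$ and carries the probability measure $\pi_i:=a_i\pi/\hat\pi(i)$. Classes of weight zero are discarded. A fuzzy partition is thus the same thing as a representation
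\[\pi=\sum_{i\in I}\hat\pi(i)\pi_i\]
of $\pi$ as a mixture. As the restriction chain $Q_i$ we take the block dynamics of $\pi_i$, with the same weights $w_A$. Two quantities measure the cost of a partition:
\[\cI_\pi(a):=\sum_{i\in I}\Ent_\pi a_i,\qquad\cJ_\pi(a):=\sum_{i\in I}\cL_\pi a_i.\]
The first is the mutual information between a random state and its class. The second is the average relative entropy between the update rules of $Q_i$ and those of $Q$.

Let $X$ have law $\pi$ and let $H$ denote Shannon entropy. Our bounds are expressed through the \emph{deficit}
\[D(\pi):=H(X)-\sum_Aw_AH(X_A\mid X_{A^c}).\]
For Glauber dynamics this is Han's dual total correlation \cite{han},
\[\DTC(\pi):=H(X)-\sum_{k=1}^nH(X_k\mid X_{-k}),\]
where $X_{-k}$ omits coordinate $k$. By the chain rule, $H(X_A\mid X_{A^c})$ is at least $\sum_{k\in A}H(X_k\mid X_{-k})$ and at most $\sum_{k\in A}H(X_k\mid X_1,\dots,X_{k-1})$. Hence \eqref{weights} gives
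\begin{equation}\label{deficit}
0\leq D(\pi)\leq\DTC(\pi).
\end{equation}

\subsection{Main Results}

\begin{theorem}\label{main}
Let $\theta,\delta\in(0,1)$ and $\gamma>1/(1-\theta)$. There is a constant $c=c(\theta,\delta,\gamma)$ with the following property. For every finite product space, all weights satisfying \eqref{weights} and every probability measure $\pi$, there is a fuzzy partition with classes $1,\dots,m$ and possibly one exceptional class $0$ such that
\[\tau(\pi_i)\geq\theta\ \text{ for }1\leq i\leq m,\qquad\hat\pi(0)\leq\delta,\qquad m\leq c\,\exp\big(\gamma D(\pi)/\delta\big).\]
\end{theorem}

Nothing is assumed about the interactions, the marginals or the support of $\pi$. The mixture equals $\pi$ exactly, and \eqref{AT} holds on each of the classes $1,\dots,m$ with no error term. These two features give the following consequences, the second of which concerns the original chain.

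\begin{corollary}\label{consequences}
The classes $1,\dots,m$ of Theorem \ref{main} satisfy:
\begin{enumerate}
\item $\lambda(Q_i)\geq\theta$ and $\alpha(Q_i)\geq\theta$.
\item If $\mathcal{E}$ is the Dirichlet form of the block dynamics of $\pi$, then for all $f>0$,
\[\mathcal{E}(f,f)\geq\theta\sum_{i=1}^m\hat\pi(i)\Var_{\pi_i}f,\qquad\mathcal{E}(f,\log f)\geq\theta\sum_{i=1}^m\hat\pi(i)\Ent_{\pi_i}f.\]
\item In the Glauber case, if changing coordinate $k$ changes $g$ by at most $c_k$, then
\[\log\E_{\pi_i}\exp\big(g-\E_{\pi_i}g\big)\leq\frac1{8\theta}\sum_{k=1}^nc_k^2.\]
\end{enumerate}
\end{corollary}

If the size of a partition is measured by its information, no exceptional class is needed.

\begin{theorem}\label{information}
Let $\theta\in(0,1)$. For all weights satisfying \eqref{weights}, every probability measure $\pi$ on a finite product space has a fuzzy partition $a$ such that
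\[\tau(\pi_i)\geq\theta\ \text{ for all }i\in I,\qquad\cI_\pi(a)\leq\frac{D(\pi)}{1-\theta},\qquad\cJ_\pi(a)\leq\theta\,\cI_\pi(a).\]
\end{theorem}

The constant $1/(1-\theta)$ is optimal in both theorems, and so is the factor $1/\delta$ in the exponent.

\begin{theorem}\label{optimal}
Let $\theta,\delta\in(0,1)$ and $0<\gamma<1/(1-\theta)$, and consider Glauber dynamics. There are probability measures $\pi$ on products of two finite sets, with $D(\pi)$ arbitrarily large, such that every fuzzy partition $a$ satisfies the following.
\begin{enumerate}
\item If all classes have $\tau(\pi_i)\geq\theta$, then $\cI_\pi(a)\geq\gamma D(\pi)$.
\item If the classes with $\tau(\pi_i)\geq\theta$ have total weight at least $1-\delta$, then there are at least $\exp(\gamma D(\pi)/\delta)$ of them.
\end{enumerate}
\end{theorem}

The product structure enters the upper bounds only through \eqref{deficit}. Let $\Omega$ be any finite set, let $A$ range over a finite family of partitions of $\Omega$ into \emph{cells}, and let $w_A\geq0$ be arbitrary. If $\pi_A$ denotes averaging over the cells of $A$, then the definitions of $Q$, $\cL_\pi$, $\tau$, $\cI_\pi$ and $\cJ_\pi$ still make sense. We call $Q$ a \emph{heat-bath chain}. Every chain that is reversible under a fully supported $\pi$ has this form: for each pair $\{x,y\}$, take the partition whose only nontrivial cell is $\{x,y\}$, with weight $Q(x,y)+Q(y,x)$. For $\theta>0$ define the \emph{defect}
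\[\Delta_\theta(\pi):=\sup_a\big\{\theta\,\cI_\pi(a)-\cJ_\pi(a)\big\}\geq0,\]
where the supremum is over all fuzzy partitions.

\begin{theorem}\label{general}
Theorems \ref{main} and \ref{information} hold for every heat-bath chain on a finite set, with $\Delta_1(\pi)$ in place of $D(\pi)$. Conversely, every fuzzy partition $a$ whose classes all have $\tau(\pi_i)\geq1$ satisfies $\cI_\pi(a)\geq\Delta_1(\pi)$.
\end{theorem}

Since the weights can be rescaled, the value $1$ plays no special role in Theorem \ref{general}. For each individual chain, the defect therefore determines the information needed to split it into classes with a prescribed tensorization constant, up to constant factors in both quantities.

Let us note the limits of these statements. They assert existence and do not provide an efficient algorithm. They give no bound on the ordinary log-Sobolev constant, which can be arbitrarily small even for a product measure. We do not know whether Theorem \ref{main} holds with exact partitions.

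\section{Related Works and Examples}
The closest earlier result is the decomposition theorem behind Austin's proof of the weak Pinsker property \cite[Theorem B]{austin-pinsker}. Let $\TC(\pi):=\sum_kH(X_k)-H(X)$ be the total correlation and let $\bar d$ be the transportation distance for the normalized Hamming metric. Given $\delta,r>0$, Austin finds $c,\kappa>0$ such that, for large $n$, every measure on $S^n$ is a mixture of at most $c\,e^{c\TC(\pi)}$ measures $\pi_i$ which, except for one of weight less than $\delta$, satisfy
\begin{equation}\label{austin}
\bar d(\nu,\pi_i)\leq\frac{\KL(\nu\|\pi_i)}{\kappa n}+r\qquad\text{for all }\nu.
\end{equation}
The core of his proof is the same statement with $\DTC$ in place of $\TC$, and this is the statement that Theorem \ref{main} strengthens. Part 3 of Corollary \ref{consequences} gives, by the usual duality, $\bar d(\nu,\pi_i)^2\leq\KL(\nu\|\pi_i)/(2\theta n)$, so one partition satisfies \eqref{austin} for every $r$. Inequality \eqref{austin} does not imply any Poincar\'e inequality. For instance, the uniform measure on binary strings of even parity satisfies it for large $n$, although its Glauber dynamics cannot move. This measure has $\TC=\log2$, so $\TC$ cannot replace $\DTC$ in the Glauber case of our results.

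Other decomposition theorems for general measures produce classes that are close to product measures in transportation distance \cite{austin-mixtures,eldan-width} or have small covariance on average \cite{eldan-taming}. These conclusions do not yield functional inequalities either. Approximate tensorization itself is usually proved under a weak dependence assumption \cite{cmt,caputo-parisi,clv}. Koehler, Lee and Vuong \cite{klv} study the sampling consequences of being a mixture of few rapidly mixing measures, and they construct such mixtures for particular spin systems, including Ising models of approximately low rank.

The theorems of \cite{lu-yau,jstv,hermon-salez,chen} run in the opposite direction to ours, from a given partition to the whole chain. Our restriction chain also differs from the one in \cite{chen}. For a reversible chain written as a heat-bath chain on pairs, our rate $Q_i(x,y)$ is Chen's rate $a_i(y)Q(x,y)$ divided by the $\pi$-average of $a_i$ on $\{x,y\}$.

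The proof draws on several existing ideas. Splitting a measure so as to decrease its dual total correlation, and then sampling from the resulting mixture, is Austin's strategy \cite{austin-pinsker}; such sampling goes back to Wyner \cite{wyner}. The link between entropy inequalities and convex envelopes appears in work on hypercontractivity \cite{agkn,nair}. Theorem \ref{information} is short once these two viewpoints are combined. Lemma \ref{pruning} is an entropy analogue of expander pruning \cite{saranurak-wang}, and truncation is a classical tool for tightening defective inequalities (see \cite{barthe-kolesnikov}). The new work is in Lemmas \ref{tightening} and \ref{sampling}, which keep the mixture exact at an arbitrarily small loss in $\theta$, and in the matching lower bound.

The following examples illustrate the results.

\begin{example}[Mean-field models at any temperature]
Consider the Glauber dynamics of $\pi\propto e^{U}$ on $\{-1,1\}^n$. Let $\nabla U(x)$ be the discrete gradient, whose $k$th entry is half the change in $U$ when $x_k$ goes from $-1$ to $1$. Suppose that $G\subset\R^n$ is finite and that each $\nabla U(x)$ is within $\ell^1$-distance $\eta$ of some $g(x)\in G$. Low-complexity conditions of this kind originate in \cite{chatterjee-dembo}, and the following computation is essentially that of \cite{austin-gibbs}. Let $\xi_g(x):=\prod_ke^{g_kx_k}/(2\cosh g_k)$. Comparing $\pi$ with $|G|^{-1}\sum_{g\in G}\xi_g$ gives
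\[H(X)\leq\log|G|-\E\log\xi_{g(X)}(X),\qquad\text{while}\qquad\sum_kH(X_k\mid X_{-k})=-\E\log\xi_{\nabla U(X)}(X).\]
The map $g\mapsto\log\xi_g(x)$ is $2$-Lipschitz in $\ell^1$, so $D(\pi)\leq\log|G|+2\eta$.

For instance, let $U(x)=n\Phi(M(x))$ with $M(x)=\frac1n\sum_kx_kv_k$, where $\Phi:\R^d\to\R$ is a fixed $C^2$ function and the $v_k$ lie in the unit ball. The $k$th entry of $\nabla U$ is $\langle v_k,\nabla\Phi(M)\rangle+O(1/n)$. Rounding $M$ to a grid of mesh $1/n$ gives $D(\pi)\leq d\log n+O(1)$. Thus all but $\delta$ of the mass splits into $O(n^{\gamma d/\delta})$ classes with $\tau\geq\theta$, whatever the size and convexity of $\Phi$.
\end{example}

\begin{example}[Conditioning on an arbitrary event]
Let $\pi$ be a product measure conditioned on an event of probability $e^{-s}$, so that $\TC(\pi)\leq s$. Give equal weights to all blocks of size $b$, so that $\sum_Aw_A=n/b$. From $H(X_A\mid X_{A^c})\geq H(X)-\sum_{k\notin A}H(X_k)$ we get $D(\pi)\leq(n/b-1)s$. If $b$ is a fixed fraction of $n$ and $\theta,\delta$ are fixed, Theorem \ref{main} gives $O(e^{O(s)})$ classes, regardless of the dimension and of the event.
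\end{example}

\begin{example}[Arbitrary spin systems]
Consider the Glauber dynamics of any measure $\pi$ on $\{1,\dots,q\}^n$. Since $\cI_\pi(a)\leq H(X)\leq n\log q$, the last bound in Theorem \ref{information} gives
\[\sum_{i\in I}\hat\pi(i)\,\frac1n\sum_{k=1}^n\E_{\pi_i}\KL\big(\pi_i(\cdot\mid X_{-k})\,\big\|\,\pi(\cdot\mid X_{-k})\big)\leq\theta\log q.\]
Taking $\theta$ small, every spin system is a mixture of measures that obey nearly the same local rules on average, and whose Glauber dynamics have modified log-Sobolev constant at least $\theta$, independently of $n$.
\end{example}

\section{Proofs}
Until Section \ref{section-lower} we work with an arbitrary heat-bath chain. We first obtain a partition of small information by minimizing a potential. We then show that a measure with small defect satisfies \eqref{AT} after a little mass is removed. Finally we reduce the number of classes by sampling, in a way that keeps the total defect small.

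A \emph{measure} is a function $\nu:\Omega\to[0,\infty)$. We write $|\nu|$ for its mass and $\nu[f]:=\sum_x\nu(x)f(x)$. The quantities $\Ent_\nu$, $\cL_\nu$, $\cI_\nu$, $\cJ_\nu$ and $\Delta_\theta(\nu)$ are extended to all measures by homogeneity of degree one in $\nu$, and $\tau(\nu):=\tau(\nu/|\nu|)$, with $\tau(0):=\infty$. Functions are only evaluated on the support of the measure at hand. For $s,u\geq0$ let
\[\Psi(s,u):=s\log\frac su-s+u=\int_u^s\frac{s-v}{v}\,dv,\qquad\psi(s):=\Psi(s,1),\]
with $\Psi(0,0)=0$. We use the elementary bounds $\psi(s)\leq(s-1)^2$ and
\begin{gather}
(\sqrt s-\sqrt u)^2\leq\Psi(s,u)\leq(s-u)(\log s-\log u),\label{hellinger}\\
\frac{(s-u)^2}{2\max(s,u)}\leq\Psi(s,u)\leq\frac{(s-u)^2}{2\min(s,u)}.\label{quadratic}
\end{gather}
If $u\geq0$ is constant on the cells of $A$, then $\nu[\Psi(f,u)]=\nu[\Psi(f,\nu_Af)]+\nu[\Psi(\nu_Af,u)]$. Therefore
\begin{equation}\label{variational}
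\cL_\nu f=\sum_Aw_A\,\nu[\Psi(f,\nu_Af)]=\sum_Aw_A\,\nu[\psi(f)-\psi(\nu_Af)]=\sum_Aw_A\min_u\nu[\Psi(f,u)],
\end{equation}
where each minimum is over such functions $u$.

\begin{lemma}\label{basic}
Let $f\geq0$.
\begin{enumerate}
\item If $\sum_i\nu_i\leq\nu$, then $\sum_i\cL_{\nu_i}f\leq\cL_\nu f$.
\item Let $J$ range over finitely many closed intervals in $[0,\infty)$ with disjoint interiors, and let $p_J$ be the nearest-point projection onto $J$. Then $\sum_J\Psi(p_Js,p_Ju)\leq\Psi(s,u)$ and $\sum_J\cL_\nu(p_Jf)\leq\cL_\nu f$.
\item If $f,g$ take values in $(0,1]$, then $\cL_\nu(fg)\leq2\cL_\nu f+2\cL_\nu g$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, use $u=\nu_Af$ in \eqref{variational} for each $\nu_i$.

For part 2, $\Psi(s,u)$ is the integral of $dv\,dy/v$ over the triangle on which $u\leq v\leq y\leq s$ or $s\leq y\leq v\leq u$. The part of this triangle inside $J\times J$ contributes $\Psi(p_Js,p_Ju)$. This proves the first inequality, and the second follows by using $p_J\nu_Af$ in \eqref{variational}.

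For part 3, direct expansion gives
\[\Psi(ss',uu')=s'\Psi(s,u)+s\Psi(s',u')+(s-u)(s'-u').\]
For arguments in $(0,1]$, the last term is at most $\Psi(s,u)+\Psi(s',u')$ by \eqref{quadratic}. Now use $(\nu_Af)(\nu_Ag)$ in \eqref{variational}.
\end{proof}

\subsection{Minimizing a Potential}
Let $A(x)$ be the cell of $A$ containing $x$. Define
\[F_\theta(\nu):=\nu[\zeta_\nu],\qquad\zeta_\nu(x):=-\theta\log\frac{\nu(x)}{|\nu|}+\sum_Aw_A\log\frac{\nu(x)}{\nu(A(x))}.\]
The function $F_\theta$ is continuous and homogeneous of degree one. In the product setting, $F_1(\pi)=D(\pi)$. Splitting the logarithms gives, for $f\geq0$,
\begin{equation}\label{expansion}
F_\theta(f\nu)=\nu[f\zeta_\nu]+\cL_\nu f-\theta\Ent_\nu f.
\end{equation}
The first term is linear in $f$. Summing over the classes of a fuzzy partition $a$, we get
\begin{equation}\label{chain}
F_\theta(\nu)-\sum_iF_\theta(a_i\nu)=\theta\,\cI_\nu(a)-\cJ_\nu(a).
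\end{equation}
Thus $\Delta_\theta(\nu)$ is the largest decrease of $F_\theta$ that can be obtained by writing $\nu$ as a finite sum of measures $\nu_i$. By Carath\'eodory's theorem for the cone generated by the vectors $(\nu_i,F_\theta(\nu_i))$, any such sum can be replaced by one with at most $|\Omega|+1$ terms and the same value of $\sum_iF_\theta(\nu_i)$. By compactness, the supremum defining $\Delta_\theta(\nu)$ is attained.

\begin{lemma}\label{split}
Let $\kappa\geq0$. If $\cL_\nu f+\kappa\,\nu[f]<\theta\Ent_\nu f$ for some $f\geq0$, then $\nu=\nu'+\nu''$ for measures satisfying $F_\theta(\nu')+F_\theta(\nu'')+\kappa|\nu''|<F_\theta(\nu)$.
\end{lemma}

\begin{proof}
Take $\nu'=(1-tf)\nu$ and $\nu''=tf\nu$ with $t>0$ small. Both $\cL_\nu(1-tf)$ and $\Ent_\nu(1-tf)$ are $O(t^2)$. By \eqref{expansion},
\[F_\theta(\nu')+F_\theta(\nu'')+\kappa|\nu''|-F_\theta(\nu)=t\big(\cL_\nu f+\kappa\,\nu[f]-\theta\Ent_\nu f\big)+O(t^2),\]
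which is negative for small $t$.
\end{proof}

\begin{lemma}\label{minimizer}
Let $0<\theta<\theta'$. Every measure $\nu$ has a fuzzy partition $a$ with
\[\tau(a_i\nu)\geq\theta\ \text{ for all }i,\qquad\cJ_\nu(a)\leq\theta\,\cI_\nu(a),\qquad\cI_\nu(a)\leq\frac{\Delta_{\theta'}(\nu)}{\theta'-\theta}.\]
\end{lemma}

\begin{proof}
Let $a$ attain $\Delta_\theta(\nu)$, so that it minimizes $\sum_iF_\theta(a_i\nu)$. If some class had $\tau(a_i\nu)<\theta$, then Lemma \ref{split} with $\kappa=0$ would lower this sum. Next, $\theta\cI_\nu(a)-\cJ_\nu(a)=\Delta_\theta(\nu)\geq0$. Hence
\[(\theta'-\theta)\,\cI_\nu(a)\leq\theta'\cI_\nu(a)-\cJ_\nu(a)\leq\Delta_{\theta'}(\nu).\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{information}]
In the product setting $F_1\geq0$ by \eqref{deficit}. Thus \eqref{chain} gives
\begin{equation}\label{defect-deficit}
\Delta_1(\pi)\leq F_1(\pi)=D(\pi).
\end{equation}
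Apply Lemma \ref{minimizer} with $\theta'=1$.
\end{proof}

Later we will modify the classes of this partition. The next lemma bounds the defect that a modification creates.

\begin{lemma}\label{tilt}
If $\tau(\nu)\geq\theta$ and $h\geq0$, then $\Delta_\theta(h\nu)\leq\cL_\nu h$.
\end{lemma}

\begin{proof}
Every decomposition of $h\nu$ has the form $\sum_ih_i\nu$ with $h_i\geq 0$ and $\sum_ih_i=h$. By \eqref{expansion},
\[F_\theta(h\nu)-\sum_iF_\theta(h_i\nu)=\big(\cL_\nu h-\theta\Ent_\nu h\big)-\sum_i\big(\cL_\nu h_i-\theta\Ent_\nu h_i\big)\leq\cL_\nu h.\qedhere\]
\end{proof}

\subsection{Removing a Small Defect}
A small defect is a statement about sums over partitions. It first has to be turned into a statement about every single function.

\begin{lemma}\label{pruning}
For every measure $\nu$ and all $\theta,\kappa>0$, there is a measure $\nu^*\leq\nu$ such that $|\nu|-|\nu^*|\leq\Delta_\theta(\nu)/\kappa$ and
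\[\cL_{\nu^*}f+\kappa\,\nu^*[f]\geq\theta\Ent_{\nu^*}f\qquad\text{for all }f\geq0.\]
\end{lemma}

\begin{proof}
Among all finite decompositions $\nu=\nu^*+\sum_i\nu_i$, minimize
\[F_\theta(\nu^*)+\sum_i\big(F_\theta(\nu_i)+\kappa|\nu_i|\big).\]
As before, $|\Omega|+1$ terms $\nu_i$ suffice, so a minimizer exists. Comparing it with the choice $\nu^*=\nu$ gives
\[\kappa\sum_i|\nu_i|\leq F_\theta(\nu)-F_\theta(\nu^*)-\sum_iF_\theta(\nu_i)\leq\Delta_\theta(\nu).\]
If the claimed inequality failed, we could split $\nu^*=\nu'+\nu''$ by Lemma \ref{split} and move $\nu''$ into the list of the $\nu_i$. This would contradict minimality.
\end{proof}

The additive error $\kappa$ matters only for functions of small entropy. To remove it, we amplify such a function while nearly preserving the ratio of its local entropy to its entropy. Small fluctuations can be amplified linearly. For rare large fluctuations we use the following map.

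\begin{lemma}\label{amplify}
Let $\Lambda\geq1$ and define $\varphi:[0,\infty)\to[1,\infty)$ by $\psi(\varphi(s))=\Lambda\psi(s)$. Then $\cL_\nu\varphi(g)\leq\Lambda\,\cL_\nu g$ for every $g\geq0$.
\end{lemma}

\begin{proof}
The map is well defined because $\psi$ increases from $0$ to $\infty$ on $[1,\infty)$. Also $\varphi(s)\geq s$. We claim that $\varphi$ is convex. The function
\[R(s):=\frac{\psi(s)\psi''(s)}{\psi'(s)^2}=\frac{\psi(s)}{s\log^2s}=\int_0^1(1-y)s^{-y}\,dy\]
is decreasing. Differentiating the definition of $\varphi$ twice gives, for $s\neq0,1$,
\[\psi'(\varphi(s))\,\varphi''(s)=\frac{\Lambda\psi'(s)^2}{\psi(s)}\big(R(s)-R(\varphi(s))\big)\geq0.\]
As $\psi'(\varphi(s))>0$, the continuous function $\varphi$ is convex on $[0,1]$ and on $[1,\infty)$. It decreases on the first interval and increases on the second, so it is convex.

By Jensen's inequality, $\nu_A\varphi(g)\geq\varphi(\nu_Ag)\geq1$. Hence $\psi(\nu_A\varphi(g))\geq\Lambda\psi(\nu_Ag)$, and the lemma follows from the middle expression in \eqref{variational}.
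\end{proof}

\begin{lemma}\label{tightening}
For $0<\theta<\theta'\leq1$ there is $\kappa=\kappa(\theta,\theta')>0$ with the following property. If
\begin{equation}\label{defective}
\cL_\nu f+\kappa\,\nu[f]\geq\theta'\Ent_\nu f\qquad\text{for all }f\geq0,
\end{equation}
then $\tau(\nu)\geq\theta$.
\end{lemma}

\begin{proof}
We may assume that $|\nu|=1$, and we drop the subscript $\nu$. Fix $\varepsilon\in(0,1/2)$ and $M\geq e^4$, to be chosen at the end. Let $\E f=1$ and $\sigma^2:=\Ent f=\E\psi(f)>0$. If $M^2\sigma>\varepsilon$, then \eqref{defective} already gives
\begin{equation}\label{large-entropy}
\cL f\geq(\theta'-\kappa M^4/\varepsilon^2)\,\sigma^2.
\end{equation}
Assume from now on that $M^2\sigma\leq\varepsilon$.

\emph{Step 1: cutting $f$ into three parts.} The integral formula for $\psi$ shows that
\[\int_0^1(|s-1|-t)_+\,dt\leq2\psi(s).\]
The interval $[M\sigma,M^2\sigma]$ has mass $\log M$ under $dt/t$. It therefore contains a point $t$ with
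\begin{equation}\label{level}
t\,\E(|f-1|-t)_+\leq\frac{2\sigma^2}{\log M}.
\end{equation}
Let $f_-,f_0,f_+$ be the projections of $f$ onto $[0,1-t]$, $[1-t,1+t]$ and $[1+t,\infty)$. By Lemma \ref{basic},
\begin{equation}\label{three-local}
\cL f\geq\cL f_-+\cL f_0+\cL f_+.
\end{equation}
We have $\psi(s)=\psi(u)+\Psi(s,u)+(s-u)\log u$. Use this with $u=1+t$ where $f>1+t$ and with $u=1-t$ where $f<1-t$. Since $|\log(1\pm t)|\leq2t$, the bound \eqref{level} gives
\begin{equation}\label{three-global}
\E\Psi(f_-,1-t)+\E\psi(f_0)+\E\Psi(f_+,1+t)\geq\Big(1-\frac4{\log M}\Big)\sigma^2.
\end{equation}

\emph{Step 2: the middle part.} Put $k:=\varepsilon/t$, $\beta:=(1-\varepsilon)/(1+\varepsilon)$ and $g:=1+k(f_0-1)$. Both $f_0$ and $g$ take values in $[1-\varepsilon,1+\varepsilon]$. By \eqref{quadratic},
\[\cL f_0\geq\beta k^{-2}\cL g,\qquad\Ent g\geq\beta k^2\Ent f_0.\]
By \eqref{level}, $|\E f_0-1|\leq\E(|f-1|-t)_+\leq\sigma/M$. Hence
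\[\Ent f_0=\E\psi(f_0)-\psi(\E f_0)\geq\E\psi(f_0)-\sigma^2/M^2.\]
Apply \eqref{defective} to $g$, noting that $\E g\leq2$ and $k^{-2}\leq M^4\sigma^2/\varepsilon^2$. We obtain
\begin{equation}\label{middle}
\cL f_0\geq\beta^2\theta'\,\E\psi(f_0)-\Big(\frac1{M^2}+\frac{2\kappa M^4}{\varepsilon^2}\Big)\sigma^2.
\end{equation}

\emph{Step 3: the two tails.} Fix a sign and now put $g:=f_\pm/(1\pm t)$. Let $G:=\varphi(g)$, where $\varphi$ is the map of Lemma \ref{amplify} with $\Lambda=\sigma^{-2}$. By Lemma \ref{basic},
\[(1\pm t)\psi(g)=\Psi(f_\pm,1\pm t)\leq\psi(f),\]
so $\E\psi(G)\leq2$. We have $G\geq1$, and $G=1$ outside the event $\{|f-1|>t\}$. On this event $\psi(f)\geq t^2/4$, so its probability is at most $4/M^2$. Young's inequality gives $(s-1)\log M\leq\psi(s)+M$. Integrating it over the event with $s=G$ yields
\[0\leq\E G-1\leq\frac{2+4/M}{\log M}\leq\frac3{\log M}.\]
Consequently $\E G\leq2$ and
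\[\Ent G=\E\psi(G)-\psi(\E G)\geq\sigma^{-2}\E\psi(g)-\frac{9}{\log^2M}.\]
By Lemma \ref{amplify} and \eqref{defective}, $\cL g\geq\sigma^2\cL G\geq\sigma^2(\theta'\Ent G-2\kappa)$. Multiplying by $1\pm t\leq2$ gives
\begin{equation}\label{tails}
\cL f_\pm\geq\theta'\,\E\Psi(f_\pm,1\pm t)-\Big(\frac{18}{\log^2M}+4\kappa\Big)\sigma^2.
\end{equation}

Combining \eqref{three-local}--\eqref{tails}, we find
\[\frac{\cL f}{\Ent f}\geq\beta^2\theta'\Big(1-\frac4{\log M}\Big)-\frac1{M^2}-\frac{36}{\log^2M}-\Big(8+\frac{2M^4}{\varepsilon^2}\Big)\kappa.\]
Choose $\varepsilon$ small, then $M$ large, then $\kappa$ small, so that this bound and the constant in \eqref{large-entropy} are both at least $\theta$.
\end{proof}

\subsection{Reducing the Number of Classes}
A random sample of the classes of Lemma \ref{minimizer} approximates $\nu$ in total variation, but it may exceed $\nu$ by a huge factor at some states. We damp the sampled classes at these states, using multipliers of small local entropy so that Lemma \ref{tilt} applies. The symbols $\bE$ and $\bP$ refer to the sampling, which takes place on a finite probability space.

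\begin{lemma}\label{sampling}
Let $0<\theta<\theta'\leq1$, $\varepsilon\in(0,1)$ and $\ell\geq1/\varepsilon$, and put $m:=\lceil10\varepsilon^{-2}\ell e^{(1+\varepsilon)\ell}\rceil$. Let $\nu$ be a measure and $B:=\Delta_{\theta'}(\nu)/(\theta'-\theta)$. There are random measures $\nu_1,\dots,\nu_m$ that always satisfy $\sum_j\nu_j\leq\nu$, and for which
\[\bE\Big[|\nu|-\sum_j|\nu_j|\Big]\leq\frac B\ell+4\varepsilon|\nu|,\qquad\bE\sum_j\Delta_\theta(\nu_j)\leq\frac{4B}{\varepsilon\ell}.\]
\end{lemma}

\begin{proof}
By homogeneity assume that $|\nu|=1$. Take the partition $a$ of Lemma \ref{minimizer}, and let $r$ be the random function that equals $a_i/\nu[a_i]$ with probability $\nu[a_i]$. Then $\nu[r]=1$ and $\tau(r\nu)\geq\theta$ always, and
\[\bE r(x)=1\ \text{ for all }x,\qquad\bE\Ent_\nu r\leq B,\qquad\bE\cL_\nu r\leq B.\]

\emph{Step 1: bounding each density.} For $K>0$ let $h_K(s):=K/(K+s)$. With $y:=(K+s)/(K+u)$ we have
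\[\frac sK\,\Psi\big(h_K(s),h_K(u)\big)=\frac s{K+s}\,(y-1-\log y)\leq y-1-\log y=\int_u^s\frac{s-v}{(K+v)^2}\,dv.\]
The integral of the right-hand side over $K\in(0,\infty)$ is $\Psi(s,u)$. Using $h_K(\nu_Ar)$ in \eqref{variational}, we deduce that
\[\int_0^\infty\cL_{r\nu}h_K(r)\,\frac{dK}K\leq\cL_\nu r.\]
Hence there is a deterministic $K\in[e^\ell,e^{(1+\varepsilon)\ell}]$ such that
\begin{equation}\label{first-multiplier}
\bE\,\cL_{r\nu}h_K(r)\leq\frac B{\varepsilon\ell}.
\end{equation}
Put $T(s):=s\,h_K(s)$, so that $T(s)\leq\min(s,K)$. By concavity of the logarithm,
\[\frac{s}{K+s}\leq\min\Big(1,\frac sK\Big)\leq\frac{\log(1+s)}{\log K}.\]
Also $s\log(1+s)\leq s\log s+1$. Therefore
\begin{equation}\label{first-loss}
\bE\,\nu[r-T(r)]\leq\frac{B+1}\ell\leq\frac B\ell+\varepsilon.
\end{equation}
The derivative of $T$ with respect to $s$ lies in $[0,1]$, and its derivative with respect to $\sqrt s$ lies in $[0,\sqrt K]$. By \eqref{hellinger},
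\begin{equation}\label{lipschitz}
|T(s)-T(u)|\leq|s-u|,\qquad(T(s)-T(u))^2\leq K\,\Psi(s,u).
\end{equation}

\emph{Step 2: bounding the sum.} Let $r_1,\dots,r_m$ be independent copies of $r$. Define
\[\chi(s):=\min\Big(1,\frac{1+\varepsilon}s\Big),\qquad g_j:=\frac1m\sum_{k\neq j}T(r_k),\qquad\nu_j:=\frac{T(r_j)\,\chi(g_j)}{(1+2\varepsilon)m}\,\nu,\]
with $\chi(0)=1$. Note that $g_j$ is independent of $r_j$. Put $\eta:=K/(m\varepsilon^2)$. The choice of $m$ gives
\[K/m\leq\eta\leq1/(10\ell)\leq\varepsilon.\]
The full average $g:=\frac1m\sum_kT(r_k)$ satisfies $g\leq g_j+\varepsilon$, so $g\,\chi(g_j)\leq1+2\varepsilon$ for every $j$. This shows that $\sum_j\nu_j\leq\nu$.

At each state, $g_j$ has mean at most $1$ and variance at most $K/m$. The same holds for
\[g_j^A:=\frac1m\sum_{k\neq j}T(\nu_Ar_k),\]
because $\bE\nu_Ar=1$. Chebyshev's inequality gives, at each state,
\begin{equation}\label{chebyshev}
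\bP(g_j>1+\varepsilon)\leq\eta,\qquad\bP(g_j^A>1+\varepsilon)\leq\eta.
\end{equation}
By independence, \eqref{chebyshev} and \eqref{first-loss},
\[\bE\sum_j|\nu_j|\geq\frac{1-\eta}{1+2\varepsilon}\,\bE\,\nu[T(r)]\geq1-\frac B\ell-4\varepsilon.\]

\emph{Step 3: the defect.} The measure $\nu_j$ is $h_K(r_j)\chi(g_j)\cdot r_j\nu$ multiplied by a constant smaller than $1/m$. By Lemma \ref{tilt} and part 3 of Lemma \ref{basic},
\begin{equation}\label{defect-sum}
\Delta_\theta(\nu_j)\leq\frac2m\Big(\cL_{r_j\nu}h_K(r_j)+\cL_{r_j\nu}\chi(g_j)\Big).
\end{equation}
The first term is controlled by \eqref{first-multiplier}. For the second, use $\chi(g_j^A)$ in \eqref{variational}. Since $r_j$ is independent of $(g_j,g_j^A)$ and has mean $1$,
\[\bE\,\cL_{r_j\nu}\chi(g_j)\leq\sum_Aw_A\,\nu\big[\bE\,\Psi(\chi(g_j),\chi(g_j^A))\big].\]
Fix a state and an index $A$. Both $\chi$ and $\log\chi$ are $1$-Lipschitz and constant on $[0,1+\varepsilon]$. By \eqref{hellinger},
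\[\Psi(\chi(g_j),\chi(g_j^A))\leq Z^2\,\1_{\{\max(g_j,\,g_j^A)>1+\varepsilon\}},\qquad Z:=g_j-g_j^A.\]
Let $e_A:=\bE\,\Psi(r,\nu_Ar)$, evaluated at this state. By \eqref{lipschitz}, the variance of $Z$ is at most $Ke_A/m\leq\eta e_A$. At the fixed state, $r$ and $\nu_Ar$ are probability densities with respect to $\bP$, and $e_A$ is their relative entropy. So \eqref{lipschitz} and Pinsker's inequality give
\[(\bE Z)^2\leq(\bE|r-\nu_Ar|)^2\leq2e_A.\]
Writing $Z^2\leq2(Z-\bE Z)^2+2(\bE Z)^2$ and using \eqref{chebyshev}, we obtain
\[\bE\,\Psi(\chi(g_j),\chi(g_j^A))\leq2\eta e_A+2\cdot2e_A\cdot2\eta=10\eta e_A.\]
Since $\sum_Aw_A\nu[e_A]=\bE\cL_\nu r\leq B$, it follows that $\bE\,\cL_{r_j\nu}\chi(g_j)\leq10\eta B\leq B/(\varepsilon\ell)$. Summing \eqref{defect-sum} over $j$ completes the proof.
\end{proof}

\subsection{Proof of the Upper Bounds}
We apply Lemma \ref{sampling} twice. The first application accounts for the exponential number of classes and leaves a bounded total defect. The second makes this defect small, at the price of a constant factor in the number of classes.

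\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{defect-deficit}, it suffices to prove the theorem with $\Delta:=\Delta_1(\pi)$ in place of $D(\pi)$. Since $\gamma>1/(1-\theta)$, we can choose $\theta<\theta_2<\theta_1<1$ and $0<\varepsilon<\delta/6$ such that
\begin{equation}\label{choice}
\frac{1+2\varepsilon}{(1-\theta_1)(\delta-6\varepsilon)}\leq\frac\gamma\delta.
\end{equation}
Let $\kappa=\kappa(\theta,\theta_2)$ be given by Lemma \ref{tightening}.

First apply Lemma \ref{sampling} to $\pi$ with the pair $\theta_1<1$, the parameter $\varepsilon$, and
\[\ell_1:=\frac1\varepsilon+\frac{\Delta}{(1-\theta_1)(\delta-6\varepsilon)}.\]
Here $B/\ell_1\leq\delta-6\varepsilon$. We obtain $m_1$ pieces. The expected lost mass is at most $\delta-2\varepsilon$, and the expected sum of their defects $\Delta_{\theta_1}$ is at most $4/\varepsilon$. Since $\ell_1\leq e^{\varepsilon\ell_1}/\varepsilon$, the choice \eqref{choice} gives $m_1\leq c_1e^{\gamma\Delta/\delta}$, where $c_1$ depends only on $\varepsilon$.

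Next apply Lemma \ref{sampling} to each piece with the pair $\theta_2<\theta_1$, the parameter $\varepsilon/4$, and some $\ell_2\geq4/\varepsilon$. Put $B_2:=4/(\varepsilon(\theta_1-\theta_2))$. This produces $m_1m_2$ pieces, where $m_2$ depends only on $\varepsilon$ and $\ell_2$. The bounds in the lemma are linear in the mass and the defect. Hence the expected additional loss is at most $B_2/\ell_2+\varepsilon$, and the expected sum of the defects $\Delta_{\theta_2}$ is at most $16B_2/(\varepsilon\ell_2)$.

Finally apply Lemma \ref{pruning}, with $\theta_2$ and $\kappa$, to each of these pieces. The expected additional loss is at most $16B_2/(\varepsilon\ell_2\kappa)$. By Lemma \ref{tightening}, every resulting measure has $\tau\geq\theta$.

Choose $\ell_2$ so large that $B_2/\ell_2+16B_2/(\varepsilon\ell_2\kappa)\leq\varepsilon$. This choice depends only on $\theta,\delta,\gamma$. The total expected loss is then at most $\delta$, so some outcome loses at most $\delta$. For this outcome, the nonzero pieces are the classes $1,\dots,m$. Their sum is at most $\pi$, and the difference is the exceptional class.
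\end{proof}

\begin{proof}[Proof of Corollary \ref{consequences}]
Part 1 holds because $\lambda$ and $\alpha$ are at least $\tau$. By Lemma \ref{basic},
\[\theta\sum_{i=1}^m\hat\pi(i)\Ent_{\pi_i}f\leq\sum_{i=1}^m\cL_{a_i\pi}f\leq\cL_\pi f.\]
The bound $\cL_\pi f\leq\mathcal{E}(f,\log f)$ gives the second inequality of part 2. Applying the display to $1+tf$ and letting $t\to0$ gives the first.

Part 3 is the usual Herbst argument \cite[Chapter 6]{blm}. Hoeffding's bound in each coordinate gives $\cL_{\pi_i}e^{tg}\leq\frac{t^2}8\sum_kc_k^2\,\E_{\pi_i}e^{tg}$. Hence
\[\frac{d}{dt}\Big(\frac1t\log\E_{\pi_i}e^{tg}\Big)=\frac{\Ent_{\pi_i}e^{tg}}{t^2\,\E_{\pi_i}e^{tg}}\leq\frac1{8\theta}\sum_kc_k^2,\]
and we integrate over $t\in(0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
The proofs of Theorems \ref{main} and \ref{information} used the product structure only in \eqref{defect-deficit}, so they establish the first assertion. For the converse, let $b=(b_j)$ be any fuzzy partition and put $\hat b_j(i):=\E_{\pi_i}b_j$. The entropy decomposition of \cite{chen}, the assumption $\tau(\pi_i)\geq1$ and Lemma \ref{basic} give
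\[\Ent_\pi b_j=\sum_i\hat\pi(i)\Ent_{\pi_i}b_j+\Ent_{\hat\pi}\hat b_j\leq\cL_\pi b_j+\Ent_{\hat\pi}\hat b_j.\]
The sum $\sum_j\Ent_{\hat\pi}\hat b_j$ is the mutual information between the labels $i$ and $j$, drawn independently given the state. By data processing it is at most $\cI_\pi(a)$. Thus $\cI_\pi(b)-\cJ_\pi(b)\leq\cI_\pi(a)$ for every $b$.
\end{proof}

\subsection{Proof of the Lower Bound}\label{section-lower}

\begin{proof}[Proof of Theorem \ref{optimal}]
Choose $\gamma'$ with $\max(\gamma,1)<\gamma'<1/(1-\theta)$, and then $\delta'\in(\delta,1)$ with $\gamma\delta'/\delta<\gamma'$. Let $N$ be a large integer and put $d:=(\log N)/\gamma'$ and $p:=e^{-d}$. Let $\rho$ be the law of a random subset of $\{1,\dots,N\}$ that contains each point independently with probability $p$. On pairs consisting of a point $x$ and a subset $y$, define the probability measure
\[\mu(x,y):=\frac{\rho(y)\,\1_{x\in y}}{pN}.\]
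Its first marginal is uniform. Its relative entropy with respect to the product of the uniform measure and $\rho$ is $d$, so $I(X;Y)\leq d$ under $\mu$. On the other hand, $H(X\mid Y)\leq\log\E|Y|\leq\log(1+pN)$ and $pN\geq1$, so $I(X;Y)\geq d-\log2$.

We claim that every probability measure $\nu$ on the support of $\mu$ with $\tau(\nu)\geq\theta$ satisfies
\begin{equation}\label{far}
k:=\KL(\nu\|\mu)\geq\gamma'd-O(\log d),
\end{equation}
where the implied constant depends only on $\theta$ and $\gamma'$. Let $(X,Y)$ now have law $\nu$. Summing \eqref{AT} over the functions $\1_{X=x}$ gives
\begin{equation}\label{necessary}
H(X\mid Y)\geq\theta H(X).
\end{equation}
Let $u$ be the law of $X$, and put $v(x):=\min(1,u(x)/p)$ and $V(y):=\sum_{x\in y}v(x)$. Comparing the law of $X$ given $Y=y$ with the probability vector $v\1_y/V(y)$ gives
\[H(X\mid Y)\leq\log\E V(Y)+\E\log\frac1{v(X)}.\]
For the first term, $\log\E_\rho e^{V}\leq\sum_xp\,(e^{v(x)}-1)\leq e-1$. The law of $Y$ has relative entropy at most $k+d$ with respect to $\rho$. The entropy inequality therefore gives $\E V(Y)\leq k+d+2$. For the second term, put $Z:=\log(1/u(X))$. Then
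\[\log\frac1{v(X)}=(Z-d)_+\leq\Big(1-\frac1{\gamma'}\Big)Z+(Z-\log N)_+.\]
Here $\E Z=H(X)$. Also $\E(Z-\log N)_+\leq1$, since $Z>\log N+t$ has probability at most $e^{-t}$. Combining these bounds with \eqref{necessary}, we get
\[\Big(\frac1{\gamma'}-(1-\theta)\Big)H(X)\leq1+\log(k+d+2).\]
The coefficient on the left is positive. If $k\geq\gamma'd$, then \eqref{far} holds. Otherwise $H(X)=O(\log d)$, and \eqref{far} follows from $k\geq\log N-H(X)$.

Now add a new symbol $*$ to both coordinates and let
\[\pi:=\delta'\mu+(1-\delta')\1_{(*,*)}.\]
For two coordinates the dual total correlation is the mutual information, so $D(\pi)=\delta'd+O(1)$. The function $\1_{(*,*)}$ has zero local entropy under every class. Hence a class with $\tau(\pi_i)\geq\theta$ is either the point mass at $(*,*)$ or is carried by the support of $\mu$. A class of the second kind satisfies \eqref{far}.

In part 1, the classes of the second kind have total weight $\delta'$. Since $\pi\leq\mu$ on the support of $\mu$,
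\[\cI_\pi(a)=\sum_i\hat\pi(i)\KL(\pi_i\|\pi)\geq\delta'\big(\gamma'd-O(\log d)\big)\geq\gamma D(\pi)\]
for large $N$. In part 2, they have total weight at least $\delta'-\delta$. Each satisfies $\hat\pi(i)\pi_i\leq\mu$, so $\hat\pi(i)\leq e^{-\KL(\pi_i\|\mu)}$. Their number is therefore at least $(\delta'-\delta)e^{\gamma'd-O(\log d)}$. Because $\gamma\delta'/\delta<\gamma'$, this exceeds $\exp(\gamma D(\pi)/\delta)$ for large $N$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{lu-yau} S.~L. Lu and H.-T. Yau, ``Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics,'' \emph{Communications in Mathematical Physics}, vol.~156, 1993.

\bibitem{jstv} M.~Jerrum, J.-B. Son, P.~Tetali, and E.~Vigoda, ``Elementary bounds on Poincar\'e and log-Sobolev constants for decomposable Markov chains,'' \emph{Annals of Applied Probability}, vol.~14, 2004.

\bibitem{hermon-salez} J.~Hermon and J.~Salez, ``Modified log-Sobolev inequalities for strong-Rayleigh measures,'' \emph{Annals of Applied Probability}, vol.~33, 2023.

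\bibitem{chen} S.-W. Chen, ``A fuzzy decomposition method to establish functional inequalities,'' arXiv preprint, October 2024.

\bibitem{cmt} P.~Caputo, G.~Menz, and P.~Tetali, ``Approximate tensorization of entropy at high temperature,'' \emph{Annales de la Facult\'e des Sciences de Toulouse}, vol.~24, 2015.

\bibitem{caputo-parisi} P.~Caputo and D.~Parisi, ``Block factorization of the relative entropy via spatial mixing,'' \emph{Communications in Mathematical Physics}, vol.~388, 2021.

\bibitem{austin-pinsker} T.~Austin, ``Measure concentration and the weak Pinsker property,'' \emph{Publications Math\'ematiques de l'IH\'ES}, vol.~128, 2018.

\bibitem{han} T.~S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Information and Control}, vol.~36, 1978.

\bibitem{austin-mixtures} T.~Austin, ``Multi-variate correlation and mixtures of product measures,'' \emph{Kybernetika}, vol.~56, 2020.

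\bibitem{eldan-width} R.~Eldan, ``Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations,'' \emph{Geometric and Functional Analysis}, vol.~28, 2018.

\bibitem{eldan-taming} R.~Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' \emph{Probability Theory and Related Fields}, vol.~176, 2020.

\bibitem{clv} Z.~Chen, K.~Liu, and E.~Vigoda, ``Optimal mixing of Glauber dynamics: Entropy factorization via high-dimensional expansion,'' in \emph{Proceedings of STOC}, 2021.

\bibitem{klv} F.~Koehler, H.~Lee, and T.-D. Vuong, ``Efficiently learning and sampling multimodal distributions with data-based initialization,'' arXiv:2411.09117, 2024.

\bibitem{wyner} A.~D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Transactions on Information Theory}, vol.~21, 1975.

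\bibitem{agkn} V.~Anantharam, A.~Gohari, S.~Kamath, and C.~Nair, ``On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover,'' arXiv preprint, 2013.

\bibitem{nair} C.~Nair, ``Equivalent formulations of hypercontractivity using information measures,'' in \emph{International Zurich Seminar on Communications}, 2014.

\bibitem{saranurak-wang} T.~Saranurak and D.~Wang, ``Expander decomposition and pruning: Faster, stronger, and simpler,'' in \emph{Proceedings of SODA}, 2019.

\bibitem{barthe-kolesnikov} F.~Barthe and A.~V. Kolesnikov, ``Mass transport and variants of the logarithmic Sobolev inequality,'' \emph{Journal of Geometric Analysis}, vol.~18, 2008.

\bibitem{chatterjee-dembo} S.~Chatterjee and A.~Dembo, ``Nonlinear large deviations,'' \emph{Advances in Mathematics}, vol.~299, 2016.

\bibitem{austin-gibbs} T.~Austin, ``The structure of low-complexity Gibbs measures on product spaces,'' \emph{Annals of Probability}, vol.~47, 2019.

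\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.
\end{thebibliography}

\end{document}
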